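# Distribution-Regularized Federated Learning on Non-IID Data: A Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithms rFedAvg and rFedAvg+ of Wang et al. train a federated model while penalizing the distances between the clients' mean features. Their main theorem claims an $O(1/T)$ rate for strongly convex objectives. Its proof assumes that the algorithm begins the current round at the same model as exact FedAvg. Under that convention, we give a short, self-contained proof of the stated bound, with the stated constants and fewer assumptions. Without it the theorem is false, as a two-client example shows, so it cannot be proved at full strength. The same short argument gives two corrected statements for complete runs. The published algorithms satisfy the bound up to an additive term whose order in the regularization weight is sharp. This term disappears if the pair weights are symmetrized and the feature map is smooth. Neither condition can be omitted.**

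## I. Introduction

Federated learning fits one model to data that stay on separate clients. Its standard method, FedAvg [2], alternates local gradient steps with averaging. For non-IID data, Wang et al. [1] add a regularizer that pulls the clients' mean features together. A client cannot evaluate the other clients' features during a round, so their algorithms rFedAvg+ and rFedAvg use delayed values. Theorems 1 and 2 of [1] claim that both reach the regularized optimum at rate $O(1/T)$.

The proof in [1] imports the FedAvg theorem of Li et al. [3], compares the trajectory of rFedAvg+ with that of exact FedAvg, and repeats the comparison for rFedAvg. The comparison [1, Lemma 2 and Eq. (7)] starts both trajectories from the same model at the beginning of the current round. In a complete run this is guaranteed only in the first round. The gap cannot be closed, because freezing the other clients' features removes part of the gradient and changes the limit.

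We follow a single trajectory instead. Each exact local gradient map is a contraction, and the average of these maps fixes the optimum. This gives one recursion for FedAvg, rFedAvg+ and rFedAvg. Our contributions are the following.

- We prove the bound of [1] under the common-start convention of its proof (Theorem 1). We use no result of [1] or [3], and we drop two of the six assumptions.
- We prove corrected bounds for complete runs, with the learning rate of [1] (Theorem 2). With equal client weights and smooth features, the published algorithms minimize the objective with *half* the intended regularization weight (Corollary 1).
- We disprove the original statement for complete runs, and show that both of our changes are needed (Propositions 1 and 2).

## II. Related Work

**Convergence of FedAvg.** Stich [4], building on perturbed iterate analysis [5], studies local SGD through the averaged iterate and a bound on client drift. Li et al. [3] extend this to non-IID data by estimating function values against a heterogeneity parameter. Malinovsky et al. [6] and Mangold et al. [7] treat local steps as contractions. Comparing a gradient step with the same step taken from the optimum is also a known device, used for example in [8].

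We take the averaged iterate, the drift bound and the final induction from [3], [4]. The contraction view replaces the function-value estimates, and no heterogeneity parameter appears.

**Biased Gradients and Coupled Objectives.** SGD with a persistent bias generally reaches only a neighborhood of the optimum [9], and FedAvg can fail on compositional objectives [10]. The work closest to our correction is by Erraji et al. [11]. They penalize pairwise differences of scalar loss gaps with equal client weights. Their delayed gradient has the correct doubled coefficient, and they prove a nonconvex stationarity rate under smoothness.

Our symmetrized weights extend that coefficient to unequal client weights. We know of no earlier correction or alternative proof of the theorems of [1].

## III. Federated Learning with Distribution Regularization

There are $N\ge2$ clients with weights $p_k>0$ summing to one. Put $m=N-1$. Client $k$ has a loss $f_k$ and a mean feature
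$$\delta_k(w)=\frac1{n_k}\sum_{i=1}^{n_k}\phi(w,x_{k,i}).$$
The map $\phi$ may ignore some coordinates of $w$, such as those of an output layer. The objective is
$$F=\sum_kp_kF_k,\qquad F_k=f_k+\lambda\sum_{j\ne k}\|\delta_k-\delta_j\|^2. \tag{1}$$
This is the normalization of [1, Sec. V]. For that of [1, Eq. (5)], replace $\lambda$ by $\lambda/m$. Writing $J_k$ for the transposed Jacobian of $\delta_k$, we have
$$\nabla F_k=\nabla f_k+2\lambda\sum_{j\ne k}(J_k-J_j)(\delta_k-\delta_j). \tag{2}$$

## IV. Learning Algorithms

### A. Preliminaries: FedAvg

All clients start at $w_0$. At step $t$, client $k$ moves from $w_t^k$ to $w_t^k-\eta_tg_t^k$. After every $E$ steps, the local models are replaced by their weighted average. With $\bar w_t=\sum_kp_kw_t^k$ and $g_t=\sum_kp_kg_t^k$, every step satisfies
$$\bar w_{t+1}=\bar w_t-\eta_tg_t.$$
The current round starts at $t_0=E\lfloor t/E\rfloor$.

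*Exact FedAvg* uses $g_t^k=\nabla F_k(w_t^k,\xi_t^k)$, where $\xi_t^k$ is a fresh sample. All sampled gradients are unbiased given the past.

### B. rFedAvg and rFedAvg+

Both algorithms use the direction
$$g_t^k=\nabla f_k(w_t^k,\xi_t^k)+2\lambda\sum_{j\ne k}c_{kj}\,J_k(w_t^k)\big(\delta_k(w_t^k)-\delta_j(z_t^j)\big) \tag{3}$$
with the *published weights* $c_{kj}=1$. They differ in the delayed model $z_t^j$.

- In rFedAvg+, $z_t^j=\bar w_{t_0}$.
- In rFedAvg, $z_t^j$ is client $j$'s model just before the last averaging, according to the analysis in [1]. The pseudocode there uses $\bar w_{t_0-E}$. We cover both versions.

In the first round, $z_t^j=w_0$.

### C. Symmetrized Weights

**Basic Idea.** Direction (3) lacks the $J_j$ terms of (2). Client $k$ cannot compute them, but client $j$ can supply them. This leads to the *symmetrized weights*
$$c_{kj}=1+p_j/p_k.$$

**Remarks.** With equal client weights, symmetrizing just doubles $\lambda$ in (3). In rFedAvg+, each client still receives one feature vector per round, namely $\sum_{j\ne k}c_{kj}\delta_j(z_t^j)$.

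## V. Theoretical Analysis

### A. Notations and Assumptions

Let $w^*$ minimize $F$, and put $F^*=F(w^*)$. Write $\mathbb E_t$ for expectation given the history before step $t$, and set
$$\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2},\qquad \Delta_t=\|\bar w_t-w^*\|_{\mathbb E}^2.$$
The assumptions of [1] are as follows.

**A1.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex.

**A2.** The sampled gradient of $F_k$ has variance at most $\sigma_k^2$.

**A3.** The directions of exact FedAvg satisfy $\|g_t^k\|_{\mathbb E}\le G$.

**A4.** $\|\nabla\phi\|\le H$, and the directions (3) in use satisfy $\|g_t^k\|_{\mathbb E}\le G'$.

**A5.** $\|\phi(w,x)-\phi(w,x')\|\le\tau$ for all samples $x,x'$.

**A6.** $\phi$ is convex in $w$.

As in [1], [3], the bounds $G$ and $G'$ concern the iterates, since a strongly convex function cannot have a globally bounded gradient. By A4 and A5, $\|J_k\|\le H$, each $\delta_k$ is $H$-Lipschitz, and $\|\delta_k(w)-\delta_j(w)\|\le\tau$.

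Our upper bounds never use A2 or A6. Where stated, we use one further assumption.

**A7.** Each $J_k$ is $\beta$-Lipschitz.

Throughout, $\gamma=\max\{8L/\mu,E\}$ and $\eta_t=2/(\mu(t+\gamma))$, so $\eta_t\le1/(4L)$. The claim of [1] is that A1–A6 imply, for $t\ge1$,
$$\mathbb EF(\bar w_t)-F^*\le\frac L2\,\frac{v'}{t+\gamma-E},\qquad v'=2v+\frac{8C_1}{\mu^2}+\frac{32C}{\mu^4}. \tag{4}$$
Here $C=C_2$ for rFedAvg+ and $C=C_3$ for rFedAvg, and
$$
\begin{aligned}
v&=\max\{4B/\mu^2,\ (\gamma+1)\mathbb E\|w_1-w^*\|^2\},\\
C_1&=2E^2(G+G')^2+16G^2+32m^2H^2\tau^2,\\
C_2&=16m^2E^2H^4(3G^2+G'^2),\\
C_3&=64m^2E^2H^4\big(4G^2+G'^2+2\lambda^2(2G^2+3G'^2)\big).
\end{aligned}
$$
The constant $B\ge0$ comes from [3], and we do not need its value. The derivation of $C_2$ in [1] tacitly bounds $\lambda^2$ by $1$. If $\lambda>1$, read $\lambda^2C_2$ for $C_2$ in our Theorem 2.

We use only one property of $v$:
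$$\sqrt{\gamma\Delta_0}\le\sqrt v+G/\mu. \tag{5}$$
This is immediate if $w_1$ denotes the initial model, as in [3]. If it denotes the first averaged iterate of exact FedAvg, use $\|w_1-w_0\|_{\mathbb E}\le\eta_0G$ and $\sqrt\gamma\,\eta_0\le1/\mu$.

The only result we cite is a textbook fact [12, Theorem 2.1.5]: a differentiable function $h$ satisfying
$$0\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\tfrac K2\|y-x\|^2\quad\text{for all }x,y$$
has a $K$-Lipschitz gradient. Under A1 it applies to $h(w)=\frac12\|w\|^2-\eta_tF_k(w)$, and gives
$$w\mapsto w-\eta_t\nabla F_k(w)\ \text{ is }(1-\mu\eta_t)\text{-Lipschitz}. \tag{6}$$

### B. Convergence Results

Lemma 1 bounds the drift and Lemma 2 solves the recursion. They already give Theorem 1. Lemma 3 then bounds the bias of (3), which gives Theorem 2.

Let $q=1$ for rFedAvg+ and $q=4$ for rFedAvg.

**Lemma 1.** *Suppose $\|g_t^k\|_{\mathbb E}\le M$ for all $k,t$, and put $\rho_t=2EM\eta_t$. Then for all $j,k,t$,*
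$$\|w_t^k-\bar w_{t_0}\|_{\mathbb E}\le2(E-1)M\eta_t,\qquad \|w_t^k-w_t^j\|_{\mathbb E}\le2\rho_t,\qquad \|w_t^k-z_t^j\|_{\mathbb E}\le q\rho_t.$$

*Proof.* Since $\gamma\ge E$, the learning rate is at most $2\eta_t$ in the current round and at most $3\eta_t$ in the previous one. Each $w_t^k$ is at most $E-1$ steps from $\bar w_{t_0}$. This proves everything except the last bound for rFedAvg after the first round. In that case $z_t^j$ and $\bar w_{t_0}$ are both within $3EM\eta_t$ of $\bar w_{t_0-E}$, and hence within $3\rho_t$ of each other. □

Define the *bias* of a step by
$$b_t=\mathbb E_tg_t-\sum_kp_k\nabla F_k(w_t^k).$$

**Lemma 2.** *Assume A1. Suppose that $\|g_t^k\|_{\mathbb E}\le M$ and $\|b_t\|_{\mathbb E}\le\varepsilon+\Lambda\rho_t$ for all $k,t$. Then*
$$\Delta_t\le\frac u{t+\gamma}+\frac{2\varepsilon^2}{\mu^2},\qquad u=\max\Big\{\gamma\Delta_0,\ \frac{16E^2M^2}{\mu^2}\Big(1+\frac{\Lambda^2}{2\mu^2}\Big)\Big\}.$$

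*Proof.* Put $s=t+\gamma$, $\theta=\mu\eta_t=2/s\le1/4$ and $T_k(w)=w-\eta_t\nabla F_k(w)$. Since $\sum_kp_kT_k(w^*)=w^*$,
$$\bar w_{t+1}-w^*=a-\eta_tb_t-\eta_t(g_t-\mathbb E_tg_t),\qquad a=\sum_kp_k\big(T_k(w_t^k)-T_k(w^*)\big).$$
Jensen's inequality and (6) give
$$\frac{\|a\|_{\mathbb E}^2}{(1-\theta)^2}\le\sum_kp_k\|w_t^k-w^*\|_{\mathbb E}^2=\Delta_t+\sum_kp_k\|w_t^k-\bar w_t\|_{\mathbb E}^2\le\Delta_t+4(E-1)^2M^2\eta_t^2.$$
The last step uses Lemma 1, because replacing the mean $\bar w_t$ by $\bar w_{t_0}$ can only increase the sum.

The noise $g_t-\mathbb E_tg_t$ has second moment at most $M^2$. It is orthogonal in expectation to $a-\eta_tb_t$, which is determined by the past. By convexity, $\|x+y\|^2\le\|x\|^2/(1-\theta)+\|y\|^2/\theta$. Together with $4(E-1)^2+1\le4E^2$, this gives
$$\Delta_{t+1}\le(1-\theta)\Delta_t+\rho_t^2+\frac\theta{\mu^2}\|b_t\|_{\mathbb E}^2\le(1-\theta)\Delta_t+\theta\,\frac{2\varepsilon^2}{\mu^2}+\Big(1+\frac{\Lambda^2}{2\mu^2}\Big)\rho_t^2.$$
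Since $\rho_t=4EM/(\mu s)$, the numbers $d_t=\Delta_t-2\varepsilon^2/\mu^2$ satisfy
$$d_{t+1}\le(1-2/s)\,d_t+u/s^2.$$
We have $d_0\le u/\gamma$, and $d_t\le u/s$ implies $d_{t+1}\le u(s-1)/s^2\le u/(s+1)$. □

We first treat the situation assumed in [1, Lemma 2 and Eq. (7)].

**Theorem 1 (common start).** *Assume A1, A3 and A4. Suppose a round of rFedAvg+ or rFedAvg starts at time $t_0$ from the model that exact FedAvg has at that time. Then (4) holds for all $t\ge1$ with $t_0\le t\le t_0+E$, even with $C=0$.*

*Proof.* Put $s=t_0+\gamma$ and $R=E(G+G')/\mu$. Exact FedAvg has $b_t=0$, so Lemma 2 and (5) give
$$\sqrt{s\Delta_{t_0}}\le\max\{\sqrt v+G/\mu,\ 4EG/\mu\}.$$
During the round, $\|\bar w_t-\bar w_{t_0}\|_{\mathbb E}\le E\eta_{t_0}G'\le EG'/(\mu\sqrt s)$. Hence $\sqrt{s\Delta_t}\le\max\{\sqrt v+R,\,4R\}$, and
$$s\Delta_t\le2v+16R^2\le2v+8C_1/\mu^2.$$
Finally, $s\ge t+\gamma-E$, and smoothness gives $\mathbb EF(\bar w_t)-F^*\le\frac L2\Delta_t$. □

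For complete runs we need the bias of (3).

**Lemma 3.** *Assume A4 and A5, and take $M=G'$.*

*(a) With the published weights, $\|b_t\|_{\mathbb E}\le2\lambda mH\tau+2q\lambda mH^2\rho_t$.*

*(b) With the symmetrized weights and A7, $\|b_t\|_{\mathbb E}\le4(q+1)\lambda m(H^2+\beta\tau)\rho_t$.*

*Proof.* We omit the index $t$. For the published weights, (2) and (3) give
$$b=2\lambda\sum_kp_k\sum_{j\ne k}(P_{kj}+Q_{kj}),$$
where
$$P_{kj}=J_k(w^k)\big(\delta_j(w^k)-\delta_j(z^j)\big),\qquad Q_{kj}=J_j(w^k)\big(\delta_k(w^k)-\delta_j(w^k)\big).$$
Lemma 1 gives $\|P_{kj}\|_{\mathbb E}\le qH^2\rho$, and $\|Q_{kj}\|\le H\tau$. This proves (a).

Symmetrizing adds $2\lambda\sum_k\sum_{j\ne k}p_jJ_k(w^k)(\delta_k(w^k)-\delta_j(z^j))$ to $b$. Exchange the names $j$ and $k$ in this sum. Its effect is then to replace $Q_{kj}$ by
$$
\begin{aligned}
Q_{kj}-J_j(w^j)\big(\delta_k(z^k)-\delta_j(w^j)\big)
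={}&\big(J_j(w^k)-J_j(w^j)\big)\big(\delta_k(w^k)-\delta_j(w^k)\big)\\
&+J_j(w^j)\big(\delta_k(w^k)-\delta_k(z^k)+\delta_j(w^j)-\delta_j(w^k)\big).
\end{aligned}
$$
By Lemma 1, this has $\|\cdot\|_{\mathbb E}$-norm at most $(2\beta\tau+(q+2)H^2)\rho$. Adding the bound on $P_{kj}$ proves (b). □

**Theorem 2 (complete runs).** *Assume A1 and A3–A5, and run rFedAvg+ or rFedAvg from $w_0$. For every $t\ge1$, the following hold.*

*(a) With the published weights,*
$$\mathbb EF(\bar w_t)-F^*\le\frac L2\,\frac{v'}{t+\gamma}+\frac{4L\lambda^2m^2H^2\tau^2}{\mu^2}.$$

*(b) With the symmetrized weights and A7,*
$$\mathbb EF(\bar w_t)-F^*\le\frac L2\,\frac{v'}{t+\gamma},$$
*where $H^2$ is replaced by $H^2+\beta\tau$ in $C_2$ and $C_3$.*

*Proof.* In case (a), put $\varepsilon=2\lambda mH\tau$ and $K=H^2$. In case (b), put $\varepsilon=0$ and $K=H^2+\beta\tau$. By Lemma 3, Lemma 2 applies with $M=G'$ and $\Lambda=4(q+1)\lambda mK$. Using (5),
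$$u\le2v+\frac{2G^2+16E^2G'^2}{\mu^2}+\frac{32}{\mu^4}\cdot4(q+1)^2\lambda^2m^2E^2K^2G'^2.$$
The middle term is at most $8C_1/\mu^2$. The factor $4(q+1)^2$ equals $16$ for rFedAvg+ and $100\le64\cdot6$ for rFedAvg, so the last term is at most $32C/\mu^4$. Thus $u\le v'$. Multiplying the bound of Lemma 2 by $L/2$ finishes the proof. □

**Corollary 1.** *Let $p_k=1/N$, and let $\tilde F$ be objective (1) with $\lambda/2$ in place of $\lambda$. Assume A1 and A3 for this objective, together with A4, A5 and A7. Then the published algorithms with parameter $\lambda$ satisfy the bound of Theorem 2(b) for $\tilde F$.*

*Proof.* Direction (3) is the same for $(\lambda,\ c_{kj}=1)$ and for $(\lambda/2,\ c_{kj}=2)$. □

**Remarks.** Since $2\tilde F-F=\sum_kp_kf_k$, a common minimizer of $F$ and $\tilde F$ is stationary for the unregularized loss. So in the setting of Corollary 1, claim (4) fails whenever the regularizer has a nonzero gradient at $w^*$.

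The missing terms $Q_{kj}$ also appear in [1], as the summand $32m^2H^2\tau^2$ of $C_1$. The common-start convention discards their accumulated effect at every synchronization.

## VI. Evaluation on Two Instances

### A. Settings

Both instances have $w\in\mathbb R$, two clients of weight $1/2$, and one sample per client. Thus A2 holds with $\sigma_k=0$, and the two normalizations of the regularizer agree. The arguments apply to rFedAvg+ and to both versions of rFedAvg. Primes on functions denote derivatives.

### B. Results

*1) Published weights:* The first instance disproves Theorems 1 and 2 of [1] for complete runs, even with smooth features.

**Proposition 1.** *For each $0<\lambda\le1/8$, there is an instance satisfying A1–A7, with constants independent of $\lambda$, on which the published algorithms have*
$$F(\bar w_t)-F^*\ge3\lambda^2/400\qquad\text{for all }t\text{ and all }E.$$

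*Proof.* Let $\phi(w,x)=\sqrt{1+(w+x)^2}$, $x_1=3/4$, $x_2=0$ and $w_0=0$. Take losses that are linear in the feature, with weight decay:
$$f_1=\tfrac12w^2-\tfrac\lambda2\delta_1,\qquad f_2=\tfrac12w^2+\tfrac\lambda2\delta_2.$$

We first check the assumptions. Since $|\phi'|\le1$ and $0<\phi''\le1$, the map $\phi$ is convex and we may take $H=\beta=1$ and $\tau=3/4$. The difference $D=\delta_1-\delta_2$ satisfies $|D|,|D'|\le3/4$ and $|D''|\le1$. For $F_k=f_k+\lambda D^2$ this gives
$$|F_k''-1|\le\lambda\big(\tfrac12+\tfrac98+\tfrac32\big)<\tfrac12,\qquad |F_k'(w)-w|\le\lambda\big(\tfrac12+\tfrac98\big)<1.$$
The first bound gives A1 with $\mu=1/2$ and $L=3/2$. The second keeps exact FedAvg in $[-1,1]$ and gives A3 with $G=2$.

At a local model $w$ and a delayed model $z$, the directions (3) are
$$g^1=w+2\lambda\delta_1'(w)\big(\delta_1(w)-\delta_2(z)-\tfrac14\big),\qquad g^2=w+2\lambda\delta_2'(w)\big(\delta_2(w)-\delta_1(z)+\tfrac14\big).$$
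They are bounded by $G'=2$ for $w,z\in[-1,1]$. Since $D(0)=1/4$, both vanish at $w=z=0$. Every iterate therefore equals $0$, and A4 holds.

However, $F=\frac12w^2-\frac\lambda4D+\lambda D^2$ and $D'(0)=3/5$, so $F'(0)=3\lambda/20$. Smoothness gives
$$F(0)-F^*\ge\frac{F'(0)^2}{2L}=\frac{3\lambda^2}{400}.\qquad\square$$

*2) Symmetrized weights without A7:* The second instance shows that convexity of $\phi$ cannot replace a bound on its curvature.

**Proposition 2.** *For every even $T$, there is an instance on which a $T$-step run with the symmetrized weights satisfies A1–A6 and ends with $F(\bar w_T)-F^*\ge1/2$. The objectives $F_k$, the initial model and all constants in A1–A6 are independent of $T$.*

*Proof.* Take $E=2$, $\lambda=1/4$, $w_0=1/6$ and $f_1=f_2=\frac12(w+1)^2$. Use the valid constants $\mu=1$ and $L=36$, so that $\eta_t\le1/144$. Put $h=\eta_T$, and define a convex function $\psi$ by
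$$\psi(0)=0,\qquad \psi'(w)=\min\{1,\max\{0,w/h\}\}.$$
Let $\phi(w,x)=\psi(w)+x$, with $x_1=10$ and $x_2=0$. Then $H=1$, $\tau=10$, $F_k=f_k+25$ and $w^*=-1$. Exact FedAvg stays in $[-1,1/6]$, so we may take $G=2$.

The symmetrized directions are
$$g^{1,2}=\pm10\psi'(w)+e,\qquad e=w+1+\psi'(w)\big(\psi(w)-\psi(z)\big).$$
For $|w|,|z|\le1/3$, we have $0\le e\le2$ and $|g^{1,2}|\le G'=12$.

We show by induction that, up to time $T$, the global models lie in $[h,1/6]$ and the local models lie in $[-1/3,1/3]$. Let a round start at time $t\le T-2$ from $w\in[h,1/6]$, and put $\eta=\eta_t\ge h$. Its two steps move a client by at most $24\eta\le1/6$, which proves the claim for the local models.

After the first step, client 2 lies to the right of $w$, and client 1 lies at some $y\in[w-12\eta,\,w-10\eta]$. The next global model is therefore
$$w^+=w+5\eta_{t+1}\big(1-\psi'(y)\big)-d,\qquad 0\le d\le4\eta.$$

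- *Lower bound.* If $y\le0$, then $w^+\ge w$, because $5\eta_{t+1}\ge4\eta$. If $y>0$, then $w>10\eta$ and $w^+>6\eta\ge h$.
- *Upper bound.* If $y\ge h$, then $w^+\le w$. If $y<h$, then $w<13\eta$ and $w^+<18\eta<1/6$.

This completes the induction. Hence $\bar w_T>0$, and $F(\bar w_T)-F^*=\frac12(\bar w_T+1)^2\ge1/2$. □

### C. Summary of Results

By Proposition 1, the additive term in Theorem 2(a) cannot be removed, and its order $\lambda^2$ is sharp. The same instance shows that Theorem 2(b) fails without symmetrization. By Proposition 2, symmetrization alone gives no vanishing bound in terms of the constants in A1–A6.

## VII. Conclusion

One contraction recursion replaces both the imported FedAvg theorem and the two trajectory comparisons of [1]. It proves the stated bound under the common-start convention of the original proof. For complete runs that bound is false. It holds there up to an additive term of order $\lambda^2$, and the $O(1/T)$ rate to the intended optimum is recovered with symmetrized weights and smooth features.
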